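# Minimum Time for Steering Ensembles of Formation Systems and of Systems on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** One common input can steer infinitely many formation systems, provided that their digraph is strongly connected and that each has $N>n+1$ agents in $\mathbb R^n$. We determine how long the steering takes. We assume that the $r$ parameterization functions, and the sum of the absolute values of the inputs, are bounded by one. With the best choice of parameterization functions, the worst-case time for steering $M\ge 2^r$ formations exactly, between points of a fixed compact set of nondegenerate configurations, is of order $r^2M^{1/r}$, uniformly in $M$ and $r$. We next consider a continuum ensemble over a closed connected manifold, analytically embedded by parameterization functions one of which has no zero. For noninteger $\alpha>0$, a target homotopic to an analytic initial profile can be reached within $\epsilon$ in time $O(\epsilon^{-1/\alpha})$ if and only if it is of class $C^\alpha$. The exponent does not depend on the dimension of the manifold. Finally, we classify all driftless right-invariant systems on matrix Lie groups under the same ensemble model. For $r=\lfloor\log_2M\rfloor$ and large $M$, the time is infinite if the Lie algebra is not perfect, $M^{1+o(1)}$ if it is perfect with a compact simple quotient, and of order $(\log M)^2$ otherwise. All results concern end points rather than the tracking of paths.

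## 1. Introduction

An ensemble control system is a family of dynamical systems, indexed by a parameter $\sigma\in\Sigma$, that all receive the same input. The members respond to the input in different ways, so a single open-loop signal may be able to send each of them to its own target.

*Scalability of ensemble control.* Chen [1] proposed to use this idea for large multi-agent systems. The agents are grouped into many small networks, and one signal is broadcast to all of them. He proved that a continuum ensemble of formation systems is approximately path-controllable. The same then holds for every finite subensemble, whatever its size.

This makes the design scalable in a qualitative sense, but does not say what a larger population costs. Distinguishing more members requires deeper Lie brackets, and hence more complicated controls [5]. We address the quantitative form of the co-design question of [1]: how does the steering time grow with the population and with the accuracy, and which individual dynamics make it grow slowly?

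*Ensemble formation system.* Let $G=(V,E)$ be a digraph on $N$ vertices. System-$\sigma$ has $N$ agents $x_{\sigma,i}\in\mathbb R^n$, which obey
$$
\dot x_{\sigma,i}(t)=\sum_{j:\,v_iv_j\in E}\ \sum_{s=1}^r u_{ij,s}(t)\,\rho_s(\sigma)\,\big(x_{\sigma,j}(t)-x_{\sigma,i}(t)\big). \tag{1}
$$
The $\rho_s$ are the **parameterization functions**, and we write $\rho=(\rho_1,\dots,\rho_r)$. Let $X_\sigma$ be the matrix with rows $x_{\sigma,i}^\top$. Then (1) is a special case of
$$
\dot X_\sigma(t)=\sum_{i=1}^m\sum_{s=1}^r u_{i,s}(t)\,\rho_s(\sigma)\,B_iX_\sigma(t), \tag{2}
$$
where the $B_i$ are real $N\times N$ matrices. For (1), they are the primary matrices $A_{ij}:=e_ie_j^\top-e_ie_i^\top$ with $v_iv_j\in E$.

System (2) has no drift, so time is meaningful only under a bound on the gains. We assume throughout that
$$
|\rho_s(\sigma)|\le 1\qquad\text{and}\qquad \sum_{i,s}|u_{i,s}(t)|\le 1. \tag{3}
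$$
Thus the total gain within each member is at most one, however large $r$ is. Equivalently, time can be read as the $\mathrm L^1$-norm of an unconstrained input.

*Outline of contribution.* We establish three results. The first two assume that $G$ is strongly connected and that $N>n+1$.

1. For $M\ge2^r$ formations and optimally chosen $\rho$, exact steering between points of a compact set of nondegenerate configurations takes worst-case time $\Theta(r^2M^{1/r})$ (Theorem 3.1). Two parameterization functions already make the time sublinear in $M$. With $\lfloor\log_2M\rfloor$ of them, it is $\Theta(\log^2M)$.

2. Let $\Sigma$ be a closed connected manifold, analytically embedded by $\rho$, with $\rho_1$ nowhere zero. The time needed to approach a target from a homotopic analytic profile characterizes the smoothness of the target (Theorem 3.2). The rates do not depend on $\dim\Sigma$. This independence fails for rotational dynamics (Remark 3).

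3. For arbitrary $B_i$, with the state in the Lie group that they generate, there are three regimes (Theorem 3.3). The regime depends only on the Lie algebra $\mathfrak g$ of the group. For $r=\lfloor\log_2M\rfloor$ and large $M$, they are as follows.

| Lie algebra $\mathfrak g$ | Examples | Steering time |
|---|---|---|
| not perfect | solvable algebras, $\mathfrak{gl}_N(\mathbb R)$ | $\infty$ |
| perfect, with a compact simple quotient | $\mathfrak{so}(3)$, $\mathfrak{su}(3)$, $\mathfrak{se}(3)$ | $M^{1+o(1)}$ |
| perfect, with no compact simple quotient | $\mathfrak{sl}_N(\mathbb R)$, $\mathfrak{so}(3,1)$ | $\Theta(\log^2M)$ |

*Literature review.* Controllability of a single formation system was established in [2], and that of a continuum of them in [1]. The use of Lie brackets and polynomial approximation in ensemble control goes back to Li and Khaneja [3]. It was developed further by Beauchard, Coron and Rouchon [4], Agrachev, Baryshnikov and Sarychev [5], Chen [6], and Zhang and Li [7]. These works concern whether targets can be reached, and do not determine the minimum time. Holomorphy of the end point in the parameter is used in [4] to exclude exact controllability. Our converse in Theorem 3.2 is a quantitative use of the same property.

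The closest quantitative results that we know of concern $\mathrm{SU}(2)$ with one scalar parameter. There, the Shinnar–Le Roux algorithm [8] and quantum signal processing [9] realize polynomial responses with a number of pulses proportional to the degree. Both rely on spectral factorization in one variable, and the multivariable version in [10] treats a restricted class of polynomials. We are not aware of earlier matching bounds in the population size, or for parameter spaces of arbitrary dimension.

Several of our tools come from other fields:

- Enlarging a small element by conjugation is the exponential distortion used in [11].
- Word length in wreath products is computed by traveling salesman tours [12].
- A curve of finite length can be large enough to control the growth of polynomials in several variables [13].
- Balanced commutator trees appear in Barrington's theorem [14] and in the Solovay–Kitaev algorithm (see [15]).
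- Perfectness governs the number of generators of direct powers of a finite group [16].
- Our lower bounds apply Warren's theorem [17] in the manner of learning theory [18].

*Organization of the paper.* Section 2 collects definitions and known facts. Section 3 states the theorems and sketches their proofs. Section 4 contains the main construction. Section 5 treats formation systems and proves the lower bounds. Section 6 treats Lie groups, and Section 7 concludes.

## 2. Definitions and notations

*1. Vectors and constants.* We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The positive constants $c,C$ may change from line to line. In the results on finite ensembles, they never depend on $M$ or $r$.

*2. Lie algebra.* A Lie algebra $\mathfrak g$ is **perfect** if $[\mathfrak g,\mathfrak g]=\mathfrak g$. A real simple Lie algebra is **compact** if its Killing form is negative definite. A noncompact one contains $H$ and $Y\neq0$ with $[H,Y]=Y$, as one sees by taking a restricted root vector [19]. The **length** of a Lie product is its number of letters.

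*3. Configurations.* A matrix $X\in\mathbb R^{N\times n}$ is **nondegenerate** if its rows lie in no affine hyperplane. Let $Q$ be the set of such matrices. A **profile** is a map from $\Sigma$ to the state space. Let
$$
\mathbb A^*:=\{A\mid A\mathbf 1=0,\ \operatorname{tr}A=0\},\qquad \mathfrak r:=\{\mathbf 1v^\top\mid v^\top\mathbf 1=0\}.
$$
If $G$ is strongly connected and $N>n+1$, then the following hold [1, 2].

- **(F1)** $Q$ is open and path-connected.
- **(F2)** The Lie algebra generated by the primary matrices contains $\mathbb A^*$. The subspace $\mathfrak r$ is an abelian ideal of $\mathbb A^*$, with $[\mathbb A^*,\mathfrak r]=\mathfrak r$ and $\mathbb A^*/\mathfrak r\cong\mathfrak{sl}_{N-1}(\mathbb R)$.
- **(F3)** $\{AX\mid A\in\mathbb A^*\}=\mathbb R^{N\times n}$ for every $X\in Q$.

*4. Polynomial approximation.* For noninteger $\alpha>0$, we write $C^\alpha$ for the Hölder class $C^{\lfloor\alpha\rfloor,\alpha-\lfloor\alpha\rfloor}$. Let $E_\nu(f,D)$ be the error of best uniform approximation of $f$ on $D$ by polynomials of degree at most $\nu$. Let $\|p\|_1$ be the sum of the absolute values of the coefficients of a polynomial $p$. We use four classical facts [20, 21].

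- **(A1)** (Jackson) If $f\in C^\alpha(\mathbb R^d)$ and $D$ is a cube, then $E_\nu(f,D)=O(\nu^{-\alpha})$.
- **(A2)** (Bernstein–Walsh–Siciak) If $f$ is holomorphic near a polynomially convex compact set $D\subset\mathbb C^d$, then $E_\nu(f,D)=O(e^{-c\nu})$ for some $c>0$. This applies to compact subsets of $\mathbb R^d$, and to compact subsets of $\mathbb C$ with connected complement.
- **(A3)** (Bernstein) Let $D$ be a cube. If $E_\nu(f,D)=O(\nu^{-\alpha})$, then $f$ is locally $C^\alpha$ inside $D$. If $E_\nu(f,D)=O(e^{-c\nu})$, then $f$ is analytic there.
- **(A4)** For a fixed cube $D$ and $\deg p\le\nu$, we have $\|p\|_1\le e^{C\nu}\max_D|p|$.

*5. Control system.* A **control** is a measurable input on an interval $[0,T]$ that satisfies (3). We call $T$ its **duration**. The inputs $u_{1,s},\dots,u_{m,s}$ form **channel** $s$.

For $z\in\mathbb C^r$, let $\Phi_u(z)$ be the transition matrix of (2) over $[0,T]$, with $z$ in place of $\rho(\sigma)$. It is entire in $z$. Concatenating controls multiplies their transition matrices, and the control $-u(T-t)$ gives $\Phi_u^{-1}$.

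Let $\mathcal W$ be the group of transition matrices of piecewise constant controls that use only channel 1. Its elements are functions of $z_1$ alone. For each real $z_1\ne0$, their values form the connected Lie group generated by the $B_i$, by the Chow–Rashevskii theorem.

## 3. Steering time of ensemble systems

### 3.1 Steering a finite ensemble of formation systems

**Definition 1.** Let $\Sigma=\{1,\dots,M\}$, and let $K$ be a compact subset of the state space. The **steering time** $T(M,r)$ is the infimum of the numbers $T$ for which some $\rho:\Sigma\to[-1,1]^r$ has the following property: for any two profiles $X^0,X^1:\Sigma\to K$, a control of duration at most $T$ steers $X^0_\sigma$ exactly to $X^1_\sigma$ for every $\sigma$.

Note that $\rho$ is chosen once, before the two profiles are known. The trajectories need not stay in $K$.

**Theorem 3.1.** *Let $G$ be strongly connected and $N>n+1$. Let $K\subset Q$ be compact, with at least two points. There are $c,C>0$, depending only on $G$, $n$ and $K$, such that system (1) satisfies*
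$$
c\,r^2M^{1/r}\le T(M,r)\le C\,r^2M^{1/r}
$$
*for all $r\ge1$ and $M\ge2^r$.*

### 3.2 Steering a continuum ensemble of formation systems

We now take $\rho$ and two profiles $X^0,X^1$ as given. Let $T(\epsilon)$ be the infimum of the durations of controls $u$ such that
$$
\|\Phi_u(\rho(\sigma))X^0_\sigma-X^1_\sigma\|\le\epsilon\qquad\text{for all }\sigma\in\Sigma.
$$

**Theorem 3.2.** *Let $G$ be strongly connected and $N>n+1$. Let $\Sigma$ be a compact connected real analytic manifold without boundary. Let $\rho:\Sigma\to[-1,1]^r$ be an analytic embedding with $\rho_1$ nowhere zero. Let $X^0:\Sigma\to Q$ be analytic, and let $X^1:\Sigma\to Q$ be continuous and homotopic to $X^0$ in $Q$. Then the following hold as $\epsilon\to0$:*

1. *For noninteger $\alpha>0$, $T(\epsilon)=O(\epsilon^{-1/\alpha})$ if and only if $X^1$ is of class $C^\alpha$.*
2. *$T(\epsilon)=O(\log(1/\epsilon))$ if and only if $X^1$ is analytic.*

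The homotopy assumption is necessary for $T(\epsilon)$ to be finite for all $\epsilon$, because trajectories never leave $Q$.

### 3.3 Steering an ensemble on a Lie group

Let $B_1,\dots,B_m$ generate a Lie algebra $\mathfrak g\neq0$. We take the corresponding connected Lie group $\mathcal G$ as the state space of (2).

**Theorem 3.3.** *Let $K$ be a compact neighborhood of the identity in $\mathcal G$. Let $r\ge1$, $M\ge2^r$ and $\kappa:=M^{1/r}$. The following hold, with constants independent of $M$ and $r$:*

1. *If $\mathfrak g$ is not perfect, then $T(M,r)=\infty$ whenever $M>mr$.*
2. *If $\mathfrak g$ is perfect and has a compact simple quotient, then for every $\delta>0$,*
$$c_\delta M^{1-\delta}\le T(M,r)\le CM(r\kappa)^C.$$
3. *If $\mathfrak g$ is perfect and has no compact simple quotient, then*
$$c\,r^2\kappa\le T(M,r)\le C\,r^2\kappa\log\kappa.$$

For $r=\lfloor\log_2M\rfloor$ we have $2\le\kappa<4$, which gives the table in Section 1.

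**Remark 1.** The Lie algebra generated by the primary matrices is not perfect. This is consistent with Theorem 3.1, where the state space is $Q$ rather than the group. By (F3), the subalgebra $\mathbb A^*$, which is of the third type, already supplies every direction in $Q$.

**Remark 2.** The fast controls constructed below use exponentially small pulses and then amplify their effect. In system (1), they bring two agents exponentially close together. We make no claim about collision margins or robustness to noise.

*Sketch of proof.* The proofs have three components.

- *Shears.* Two consecutive edges of $G$ can move one agent by any exponential sum in $\rho(\sigma)$. The time is bounded in terms of the size of the coefficients and the length of a tour through the frequencies. Translating the frequencies makes the coefficients small.
- *Cantor frequencies.* A cubic grid of $k^r$ frequencies requires a tour of length about $k^r$. We use instead a product of Cantor sets, with a tour of length $O(rk)$. It still interpolates $k^r$ values, with coefficients of size $e^{O(r^2k)}$. A translation of length $O(r^2k)$ removes that factor.
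- *Counting.* The transition matrix of a short control is well approximated by a product of polynomial matrices with few coefficients. Warren's theorem then limits the number of members that can be steered independently.

On a general perfect Lie group, commutator trees take the place of shears.

## 4. Shears and Cantor tours

In this section, $G$ is strongly connected and $N\ge3$. Then $G$ contains a path through three distinct vertices. Otherwise, the two ends of any edge would have no out-neighbors except each other. We label this path $v_1v_2v_3$ and put
$$
Z:=[A_{12},A_{23}]=e_1(e_3-e_2)^\top .
$$
The **shear** $I+fZ$ adds $f\,(x_3-x_2)$ to $x_1$ and fixes the other agents. Our construction integrates the relations $[A_{23},Z]=Z$ and $[A_{12},Z]=-Z$. The first of these underlies the semi-codistinguished sets of [1].

### 4.1 Exponential sums

**Definition 2.** The **tour length** $\operatorname{len}(\Lambda)$ of a finite set $\Lambda\subset\mathbb R^r$ is the least $\ell^1$-length of a closed polygonal path through the origin and all points of $\Lambda$.

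Let $q(t):=t(e^t-1)$.

**Lemma 1.** *Let $F(z)=\sum_{\lambda\in\Lambda}c_\lambda e^{\lambda\cdot z}$ with real $c_\lambda$. There is a control of duration at most $2\operatorname{len}(\Lambda)+2+4\sum|c_\lambda|$ with*
$$\Phi_u(z)=I+q(z_1)F(z)Z .$$

*Proof.* Let $(W(t),S(t))\in\mathbb R^r\times\mathbb R$ be a polygonal loop based at the origin. Use the inputs
$$
u_{12,1}=\dot W_1+\dot S,\qquad u_{12,s}=\dot W_s\ \ (s>1),\qquad u_{23,1}=\dot S,
$$
and set all others to zero. After a change of time, they form a control. Its duration is at most the $\ell^1$-length of $W$ plus twice the total variation of $S$.

Only agents 1 and 2 move. For $y=x_1-x_2$ and $w=x_3-x_2$, we have
$$
\dot w=-z_1\dot S\,w,\qquad \dot y=-(z\cdot\dot W+z_1\dot S)\,y-z_1\dot S\,w .
$$
Hence $w=e^{-z_1S}w(0)$, and
$$
\frac{d}{dt}\big(e^{z\cdot W+z_1S}y\big)=-z_1e^{z\cdot W}\dot S\,w(0).
$$
At the end of the loop, agent 2 is back at its initial position, and
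$$
\Phi_u(z)=I-\Big(z_1\oint e^{z\cdot W}dS\Big)Z .
$$

Now let $W$ follow a shortest tour of $\Lambda$, pausing at each $\lambda$ while $S$ changes by $c_\lambda$. Then move $W$ to $e_1$ and follow the tour translated by $e_1$, with $S$ changing by $-c_\lambda$ at $\lambda+e_1$. Finally, return $W$ to the origin. The loop closes, and the integral equals $(1-e^{z_1})F(z)$. ∎

For $k=2^h$ with $h\ge1$, and $\beta:=2^{-r-1}$, define the $k$-point Cantor set
$$
\Gamma_k:=\Big\{\sum_{j=1}^h\omega_j\beta^j\ \Big|\ \omega_j\in\{0,1\}\Big\}\subset[0,1/3].
$$

**Lemma 2.** *We have $\operatorname{len}(\Gamma_k^r)\le2r$. Moreover, for every $x\in\Gamma_k$,*
$$
\prod_{y\in\Gamma_k\setminus\{x\}}|x-y|\ge2^{-(2r+3)k}. \tag{4}
$$

*Proof.* The points of $\Gamma_k^r$ are the sums $\sum_{j\le h}\beta^j\omega_j$ with $\omega_j\in\{0,1\}^r$. Their partial sums form a tree rooted at the origin. Level $j$ has $2^{rj}$ edges, each of length at most $r\beta^j$. Traversing every edge twice gives a tour of length at most $2r\sum_j2^{-j}\le2r$.

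Exactly $k2^{-j}$ points $y$ first differ from $x$ in digit $j$. Each satisfies
$$|x-y|\ge\beta^j-\frac{\beta^{j+1}}{1-\beta}\ge\frac{\beta^j}2.$$
Since $\sum_jj2^{-j}\le2$, the product is at least $2^{-k}\beta^{2k}$. ∎

### 4.2 Exact shears on a grid

Let $R_k:=\{\frac12+\frac j{2k}\mid 0\le j<k\}$.

**Proposition 4.1.** *Let $k\ge2$ be a power of two. For every $f:R_k^r\to[-1,1]$, there is a control of duration at most $70r^2k$ such that $\Phi_u(z)=I+f(z)Z$ for all $z\in R_k^r$.*

*Proof.* Consider the $k\times k$ matrix $\mathcal V=(e^{kxt})_{t\in R_k,\,x\in\Gamma_k}$. With $\xi_x:=e^{x/2}$, its entries are $e^{kx/2}\xi_x^{\,j}$. It is therefore a Vandermonde matrix whose columns have been multiplied by numbers that are at least one.

The entries of the inverse Vandermonde matrix are the coefficients of the Lagrange polynomials
$$\prod_{y\ne x}\frac{\xi-\xi_y}{\xi_x-\xi_y}.$$
We have $1\le\xi_y\le2$ and $|\xi_x-\xi_y|\ge|x-y|/2$. By (4), the absolute values of the entries of $\mathcal V^{-1}$ sum to at most
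$$
k\,6^k\,2^{(2r+3)k}\le2^{9rk}.
$$
Take the $r$th tensor power. It follows that every function $g$ on $R_k^r$ can be written as
$$
g(z)=\sum_{x\in\Gamma_k^r}c_xe^{kx\cdot z},\qquad \sum_x|c_x|\le2^{9r^2k}\max|g| .
$$

Apply this to $g(z)=f(z)e^{-\tau z_1}/q(z_1)$, where $\tau:=14r^2k$. Since $z_1\ge1/2$ and $q(z_1)\ge1/4$, we get $\sum|c_x|\le4$. On the grid,
$$
f(z)=q(z_1)\sum_xc_xe^{(\tau e_1+kx)\cdot z}.
$$
By Lemma 2, these frequencies have tour length at most $2\tau+2rk$. Lemma 1 gives a control of duration at most $4\tau+4rk+18\le70r^2k$. ∎

### 4.3 Approximate shears on a manifold

**Proposition 4.2.** *Let $\Sigma$ and $\rho$ be as in Theorem 3.2, with $\rho_1>0$, and let $f\in C^\alpha(\Sigma)$. For all large integers $\nu$, there is a control of duration $O(\nu)$ such that*
$$
\Phi_u(\rho(\sigma))=I+f_\nu(\sigma)Z,\qquad \max_\Sigma|f-f_\nu|=O(\nu^{-\alpha}).
$$
*If $f$ is analytic, the error can be made $O(e^{-c\nu})$.*

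*Proof.* Here the constants may depend on $r$, $\rho$ and $f$. Let $\epsilon_\nu$ stand for $\nu^{-\alpha}$ in the first case, and for $e^{-c\nu}$ with a small $c$ in the second.

*Step 1: Polynomials.* The map $\xi:=(e^{\rho_1},\dots,e^{\rho_r})$ is an analytic embedding of $\Sigma$. Regard $f/q(\rho_1)$ as a function on $\xi(\Sigma)$. Extend it to a neighborhood by the nearest-point projection, which is analytic. In the $C^\alpha$ case, also multiply by a smooth cutoff.

By (A1) or (A2), there are real polynomials $p_\nu$ of degree at most $\nu$ that approximate the extension within $O(\epsilon_\nu)$ on a compact neighborhood of $\xi(\Sigma)$. They are uniformly bounded on a fixed cube. Thus (A4) gives $\|p_\nu\|_1\le e^{C_1\nu}$.

*Step 2: Small coefficients.* The interval $[e^{\min\rho_1},e]$ is disjoint from the closed unit disc. Apply (A2) to the function that equals 1 near the interval and 0 near the disc. Together with Cauchy's estimates, this gives real polynomials $\chi_l$ of degree at most $l$ such that
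$$
|\chi_l-1|\le Ce^{-c_1l}\ \text{ on the interval},\qquad \|\chi_l\|_1\le Ce^{-c_1l}.
$$
Take $l=C_2\nu$, where $C_2$ is an integer with $c_1C_2\ge C_1+2$. Put
$$
F(z):=\chi_l(e^{z_1})\,p_\nu(e^{z_1},\dots,e^{z_r}).
$$
This is an exponential sum with frequencies in $[0,D\nu]^r$, where $D:=C_2+1$. The absolute values of its coefficients sum to $O(e^{-2\nu})$. Also, $q(\rho_1)F(\rho)=f+O(\epsilon_\nu)$ on $\Sigma$.

*Step 3: A short tour.* Put $\gamma:=1/(12r^2)$, and choose a power of two $k\in[\gamma\nu,2\gamma\nu]$. Let $\ell_x$, for $x\in\Gamma_k$, be the Lagrange polynomials with nodes $\Gamma_k$. By (4), for $y\in[0,1]$,
$$
\sum_x|\ell_x(y)|\le k\,2^{(2r+3)k}\le2^{6rk}\le e^{\nu/r}. \tag{5}
$$

Fix an integer $L$, independent of $\nu$, such that $(eD/(\gamma L))^\gamma\le e^{-rD}$. Put $h:=D\nu/L$. For $|t|\le1$ and $y\in[0,1]$, the remainder formula for Lagrange interpolation gives
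$$
\Big|e^{hyt}-\sum_x\ell_x(y)e^{hxt}\Big|\le e^h\frac{h^k}{k!}\le e^h\Big(\frac{eh}k\Big)^k\le e^he^{-rD\nu}. \tag{6}
$$

Divide $[0,D\nu]^r$ into $L^r$ cubes of side $h$. Write each frequency of $F$ as $\lambda=\lambda_0+hy$, where $\lambda_0$ is the lower corner of a cube and $y\in[0,1]^r$. In
$$e^{\lambda\cdot z}=e^{\lambda_0\cdot z}\prod_se^{hy_sz_s},$$
replace each of the last $r$ factors by its interpolant from (6). The coordinates of $\lambda_0$ are at most $D\nu-h$. Hence, on $[-1,1]^r$, the replacement changes $e^{\lambda\cdot z}$ by at most
$$
e^{rD\nu}\big((1+e^{-rD\nu})^r-1\big)\le2^r .
$$

The resulting exponential sum $\tilde F$ therefore differs from $F$ by $O(e^{-2\nu})$. By (5), the absolute values of its coefficients sum to $O(e^{-\nu})$. Its frequencies lie in the $L^r$ sets $\lambda_0+h\Gamma_k^r$. By Lemma 2, their tour length is at most $L^r(2rD\nu+2rh)=O(\nu)$. Applying Lemma 1 to $\tilde F$ completes the proof. ∎

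## 5. Analysis of ensemble formation systems

### 5.1 Factorization into shears

We first show that conjugates of a single shear produce every small motion in $Q$.

**Lemma 3.** *Let $G$ be strongly connected and $N>n+1$. Let $0<t_0\le1$, and let $K'\subset Q$ be compact. There are $\delta>0$, elements $g_1,\dots,g_p\in\mathcal W$, and functions $\varphi_1,\dots,\varphi_p$, analytic near the set*
$$\{(t,X,Y)\mid t\in[t_0,1],\ X\in K',\ \|Y-X\|\le\delta\},$$
*such that on this set $|\varphi_j|\le1$ and*
$$
Y=\prod_{j=1}^p\Big[g_j(t)\big(I+\varphi_j(t,X,Y)Z\big)g_j(t)^{-1}\Big]X. \tag{7}
$$

*Proof.* Fix $t\in[t_0,1]$, and let $\mathfrak i\subset\mathbb A^*$ be the span of the matrices $g(t)Zg(t)^{-1}$ for $g\in\mathcal W$. It is invariant under conjugation by $\exp(sA_{ij})$ for every edge and every real $s$. By (F2), it is an ideal of $\mathbb A^*$.

Since $Z\notin\mathfrak r$ and $\mathbb A^*/\mathfrak r$ is simple, we have $\mathfrak i+\mathfrak r=\mathbb A^*$. Then $\mathfrak i\supset[\mathfrak i,\mathfrak r]=[\mathbb A^*,\mathfrak r]=\mathfrak r$, so $\mathfrak i=\mathbb A^*$.

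By (F3) and compactness, there are $g_1,\dots,g_p\in\mathcal W$ such that the linear map
$$
L_{t,X}:\mathbb R^p\to\mathbb R^{N\times n},\qquad \varphi\mapsto\sum_j\varphi_j\,g_j(t)Zg_j(t)^{-1}X
$$
is onto for all $(t,X)\in[t_0,1]\times K'$. This map is the derivative at $\varphi=0$ of the right-hand side of (7).

Substitute $\varphi=L_{t,X}^\top w$. The derivative in $w$ at zero is then the invertible map $L_{t,X}L_{t,X}^\top$. The analytic implicit function theorem gives a unique small solution $w(t,X,Y)$, which vanishes when $Y=X$. By compactness, one small $\delta$ works for all $(t,X)$. ∎

### 5.2 The upper bound in Theorem 3.1

Let $k$ be the least power of two with $k\ge M^{1/r}$. Let $\rho$ be any injection of $\{1,\dots,M\}$ into $R_k^r$.

By (F1), $K$ lies in a compact connected set $K'\subset Q$. Apply Lemma 3 to $K'$ with $t_0=1/2$. There is an integer $J$ such that any two points of $K'$ are joined by $J$ steps of size at most $\delta$ within $K'$.

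Choose such a chain from $X^0_\sigma$ to $X^1_\sigma$ for each $\sigma$, and apply (7) to every step. The whole transfer becomes a product of $Jp$ factors
$$
g_j(\rho_1(\sigma))\,\big(I+f(\sigma)Z\big)\,g_j(\rho_1(\sigma))^{-1},\qquad |f|\le1,
$$
where the sequence of the $g_j$ is the same for all members. The outer matrices come from fixed controls. By Proposition 4.1, the middle one takes time at most $70r^2k\le140r^2M^{1/r}$. Since $J$ and the $g_j$ do not depend on $M$ or $r$, the upper bound follows. ∎

### 5.3 Proof of Theorem 3.2

*Sufficiency.* By changing the sign of channel 1, we may assume that $\rho_1>0$. Let $K'\subset Q$ be a compact neighborhood of the image of a homotopy from $X^0$ to $X^1$. Apply Lemma 3 with $t_0=\min\rho_1$.

Subdivide the homotopy, and approximate the intermediate profiles by polynomials in $\rho$. This gives profiles
$$X^0=X^{(0)},\ X^{(1)},\ \dots,\ X^{(J)}=X^1$$
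with values in $K'$. Consecutive ones differ by at most $\delta$, and all except possibly the last are analytic.

The functions
$$\sigma\mapsto\varphi_j\big(\rho_1(\sigma),X^{(i)}_\sigma,X^{(i+1)}_\sigma\big)$$
are then $C^\alpha$ if $X^1$ is $C^\alpha$, and analytic if $X^1$ is analytic. By (7), $X^1$ is obtained from $X^0$ by a fixed number of conjugated shears with these coefficients.

Replace each shear by the one from Proposition 4.2. The total duration is $O(\nu)$, and the final error is $O(\nu^{-\alpha})$ or $O(e^{-c\nu})$, respectively. This gives both bounds on $T(\epsilon)$.

*Necessity.* Let $d=\dim\Sigma$, and take an analytic chart centered at any point of $\Sigma$. Scale it so that $\rho$ and $X^0$ extend holomorphically to a neighborhood of the closed polydisc of radius 4 in $\mathbb C^d$.

If $u$ has duration $T$, then $\Phi_u(\rho)X^0$ is holomorphic on this polydisc. By Gronwall's inequality, it is bounded there by $Ce^{CT}$. Its Taylor polynomial of degree $\nu$ therefore approximates it on $[-1,1]^d$ within $Ce^{CT}4^{-\nu}$. For a small fixed $c>0$, we obtain
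$$
E_\nu\big(X^1,[-1,1]^d\big)\le\epsilon+C2^{-\nu}\qquad\text{whenever }T(\epsilon)<c\nu .
$$

If $T(\epsilon)=O(\epsilon^{-1/\alpha})$, the left-hand side is $O(\nu^{-\alpha})$. If $T(\epsilon)=O(\log(1/\epsilon))$, it decays exponentially. In either case, (A3) gives the asserted regularity near the chosen point. ∎

### 5.4 Lower bounds

In this subsection, the $B_i$ are arbitrary matrices, not all zero. Put $a:=\max_i\|B_i\|$. Let $\omega:=0$ if every $B_i$ is skew-symmetric, and $\omega:=a$ otherwise. For $z\in[-1,1]^r$, a transition matrix over a time interval of length $h$ has norm at most $e^{\omega h}$.

Fix a 1-Lipschitz affine function $\phi:\mathbb R^{N\times N}\to\mathbb R$, and let $0<\mu\le1$.

**Definition 3.** Points $z^1,\dots,z^M\in[-1,1]^r$ are **shattered in time $T$ with margin $\mu$** if, for every choice of signs $s_1,\dots,s_M\in\{\pm1\}$, some control of duration at most $T$ satisfies $s_\sigma\,\phi(\Phi_u(z^\sigma))\ge\mu$ for all $\sigma$.

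We use Warren's theorem [17]. It states that if $M\ge P$, then $M$ real polynomials of degree at most $J$ in $P$ variables realize at most $(4eJM/P)^P$ sign vectors in $\{\pm1\}^M$.

**Lemma 4.** *Suppose that $M$ points are shattered in time $T$ with margin $\mu$. If positive integers $J$ and $l$ satisfy*
$$
Je^{\omega T}\Big(\frac{eaT}{Jl}\Big)^l\le\frac\mu4, \tag{8}
$$
*then*
$$
M\le8N^2J\log_2(2J)\binom{l-1+r}{r}. \tag{9}
$$

*Proof.* Extend a control by zero to $[0,T]$, and divide this interval into $J$ pieces of length $h=T/J$. On piece $j$, let $P_j(z)$ be the sum of the terms of order less than $l$ in the Peano–Baker series of the transition matrix. It is a matrix polynomial in $z$ of degree at most $l-1$.

The remainder is an $l$-fold ordered integral. Its integrand is a product of $l$ matrices of norm at most $a$ and one transition matrix. Its norm is therefore at most $e^{\omega h}\zeta$, where $\zeta:=(eah/l)^l$. By (8),
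$$
\|\Phi_u(z)-P_J(z)\cdots P_1(z)\|\le e^{\omega T}\big((1+\zeta)^J-1\big)\le2J\zeta e^{\omega T}\le\mu/2 .
$$

Regard the $P:=N^2J\binom{l-1+r}r$ coefficients of $P_1,\dots,P_J$ as independent variables. The $M$ expressions $\phi(P_J(z^\sigma)\cdots P_1(z^\sigma))$ are polynomials of degree at most $J$ in these variables. By the estimate above, they realize all $2^M$ sign vectors.

Put $x:=M/P$. If $x\le8$, then (9) holds. Otherwise, Warren's theorem gives $2^x\le4eJx$. Since $4ex\le2^{7x/8}$ for $x\ge8$, we get $x\le8\log_2J$, and (9) again holds. ∎

**Proposition 5.1.** *Suppose that $M\ge2^r$ points are shattered in time $T$ with margin $\mu$. Then $T\ge c\,r^2M^{1/r}$. If the $B_i$ are skew-symmetric, then also $T\ge c_\delta M^{1-\delta}$ for every $\delta>0$. The constants depend only on $N$, $a$, $\mu$ and, in the second bound, $\delta$.*

*Proof.* Put $\kappa:=M^{1/r}$. Since $\|\Phi_u-I\|\le e^{aT}-1$, shattering requires
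$$
T\ge a^{-1}\log(1+\mu). \tag{10}
$$
We distinguish three cases. In them, $\kappa_0$ and $r_0$ are large constants and $\eta$ is a small one.

*Case 1: $\kappa\ge\kappa_0$.* Suppose that $T\le\eta r^2\kappa$. Take
$$\gamma:=\frac1{128eN^2},\qquad J:=2^r,\qquad l:=\lceil\gamma r\kappa\rceil.$$
For small $\eta$, we have $eaT/(Jl)\le(ea\eta/\gamma)\,r2^{-r}\le2^{-r/2}$. The left-hand side of (8) is then at most
$$
2^re^{a\eta r^2\kappa}2^{-\gamma r^2\kappa/2}\le2^{\,r-\gamma r^2\kappa/4}.
$$
For large $\kappa_0$, this is at most $\mu/4$, and also $\gamma\kappa\ge1$. Now (9) gives the contradiction
$$
M\le8N^24^r\big(e(1+\gamma\kappa)\big)^r\le(64eN^2\gamma\kappa)^r=(\kappa/2)^r<M .
$$

*Case 2: $\kappa<\kappa_0$ and $r\ge r_0$.* Suppose that $T\le\eta r^2$. Take $J:=\lceil2^{r/4}\rceil$ and $l:=\lceil r/100\rceil$. For large $r_0$, we have $eaT/(Jl)\le2^{-r/8}$. The left-hand side of (8) is then at most $Je^{a\eta r^2}2^{-r^2/800}$. This is at most $\mu/4$ for small $\eta$ and large $r_0$. Moreover,
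$$\binom{l-1+r}r\le(101e)^{r/100}\le2^{r/10}.$$
Thus (9) gives $M\le Cr\,2^{r/4+r/10}<2^r$, a contradiction. Hence $T>\eta r^2\ge(\eta/\kappa_0)r^2\kappa$.

*Case 3: $\kappa<\kappa_0$ and $r<r_0$.* Here $r^2\kappa$ is bounded, so (10) suffices.

Finally, let the $B_i$ be skew-symmetric, and fix $l\ge2$. Since $\omega=0$, Lemma 4 gives
$$
M\le8N^2J\log_2(2J)\,(r+1)^{l-1}\qquad\text{for}\quad J:=\Big\lceil\big(4(eaT)^l/\mu\big)^{1/(l-1)}\Big\rceil. \tag{11}
$$
By (10), $J\le C_lT^{l/(l-1)}$. Since $r\le\log_2M$, taking $l$ large in terms of $\delta$ proves the second bound. ∎

*Proof of the lower bound in Theorem 3.1.* Take distinct $X,X'\in K$. Start every member at $X$, and assign it the target $X$ or $X'$ according to an arbitrary sign. Let $\psi$ be an affine function with $\psi(X)=-\psi(X')\ne0$, and let $\phi(\Phi)$ be a small multiple of $\psi(\Phi X)$.

If all these transfers are possible in time $T$, then the points $\rho(\sigma)$ are shattered in time $T$. The margin depends only on $X$ and $X'$, so Proposition 5.1 applies. ∎

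**Remark 3.** The rates in Theorem 3.2 do not carry over to rotational dynamics. Let the $B_i$ be skew-symmetric with $B_1\ne0$, let $\Sigma$ be a compact manifold of dimension $d\ge1$, and fix $r$. Suppose that every profile $\exp(f(\sigma)B_1)$, with $f$ in the unit ball of $C^\alpha$, can be reached from $I$ within $\epsilon$ in time $T$.

Sums of disjoint bumps in this ball take arbitrarily prescribed values $\pm C\epsilon$ at $M\ge c\,\epsilon^{-d/\alpha}$ points. Let $\phi$ be a multiple of $X\mapsto\operatorname{tr}(B_1^\top X)$. For large $C$ and small $\epsilon$, the images of these points under $\rho$ are shattered with margin $\epsilon$. Then (11), with $l$ large, gives $T\ge c_\delta\,\epsilon^{-d/\alpha+\delta}$ for every $\delta>0$ and all small $\epsilon$.

## 6. Analysis of ensemble systems on Lie groups

We now prove Theorem 3.3.

### 6.1 Obstructions

The transition matrices of the ensemble lie in a connected Lie subgroup of $\mathcal G^M$. Its Lie algebra is generated by the $mr$ elements $(\rho_s(\sigma)B_i)_\sigma$. The image of this algebra in the abelian algebra $(\mathfrak g/[\mathfrak g,\mathfrak g])^M$ has dimension at most $mr$. If $\mathfrak g$ is not perfect and $M>mr$, the subgroup has positive codimension. It then has measure zero and cannot contain $K^M$. This proves item 1.

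For the lower bound in item 3, repeat the proof given for Theorem 3.1, with $X=I$ and $X'\in K\setminus\{I\}$.

For item 2, let $\pi$ be the adjoint representation of $\mathcal G$ on a compact simple quotient of $\mathfrak g$. The matrices $d\pi(B_i)$ are skew-symmetric in a suitable basis, and their transition matrices are $\pi(\Phi_u)$. Some $X'\in K$ has $\pi(X')\ne I$. The same proof, with the second part of Proposition 5.1, gives the lower bound.

### 6.2 Moving one member at a time

From now on, $\mathfrak g$ is perfect. Put $b:=\dim\mathfrak g$ and
$$U(\eta):=\{\exp Y\mid Y\in\mathfrak g,\ \|Y\|\le\eta\}.$$
For fixed $\eta$, every element of $KK^{-1}$ is a product of a bounded number of elements of $U(\eta)$. It therefore suffices to realize arbitrary transition matrices in $U(\eta)^M$ for one fixed $\eta$.

We use Brouwer's theorem in the following form. Let $L$ be an invertible linear map and $R$ a continuous map. If $\|L^{-1}(y-R(v))\|\le\varrho$ whenever $\|v\|\le\varrho$, then $Lv+R(v)=y$ has a solution with $\|v\|\le\varrho$.

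**Lemma 5.** *There are $\eta_*,c_*\in(0,1)$ such that, for $0<\eta\le\eta_*$, every element of $U(c_*\eta^2)$ is a product of $b$ commutators of elements of $U(\eta)$.*

*Proof.* Choose a basis of $\mathfrak g$ of the form $[Y_j,Y_j']$, with $\|Y_j\|,\|Y_j'\|\le1$. For $\|v\|\le1$, multiply the $b$ commutators of $\exp(\eta v_jY_j)$ with $\exp(\eta Y_j')$. The logarithm of the product is
$$\eta^2\Big(\sum_jv_j[Y_j,Y_j']+O(\eta)\Big).$$
Brouwer's theorem gives the claim. ∎

**Lemma 6.** *There are $\theta\in(0,1/2]$ and $p,C_*\ge1$ with the following property. Let $t,t'\in[1-\theta,1]$ and $\eta>0$ satisfy $C_*\eta^{1/p}\le|t-t'|$. For every $g\in U(\eta)$ and every $s$, there is a control of duration at most $C_*\eta^{1/p}$ with $\Phi_u(z)=g$ when $z_s=t$, and $\Phi_u(z)=I$ when $z_s=t'$.*

*Proof.* We first show that the pairs $(B_i,\lambda B_i)$ generate $\mathfrak g\oplus\mathfrak g$ for all but finitely many $\lambda\neq0$. The algebra that they generate projects onto both summands. If it is proper, Goursat's lemma gives proper ideals $\mathfrak m,\mathfrak m'$ and an isomorphism $\mathfrak g/\mathfrak m\to\mathfrak g/\mathfrak m'$ sending each $B_i$ to $\lambda B_i$. By passing to a further quotient, we may take both ideals maximal.

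Since $\mathfrak g$ is perfect, its maximal ideals have simple quotients. They contain the radical, so there are finitely many. For each $\mathfrak m$, fix two Lie products $P,P'$ of the $B_i$ on which the Killing form $\mathcal K_{\mathfrak m}$ of $\mathfrak g/\mathfrak m$ is nonzero. If their lengths are $j$ and $j'$, the isomorphism forces
$$
\mathcal K_{\mathfrak m}(P,P')=\lambda^{j+j'}\mathcal K_{\mathfrak m'}(P,P').
$$
This leaves only finitely many values of $\lambda$.

Consequently, there are Lie products $P_1,\dots,P_{2b}$, of lengths $l_j$, such that the determinant of
$$
L_{t,t'}:\mathbb R^{2b}\to\mathfrak g\oplus\mathfrak g,\qquad v\mapsto\sum_jv_j\big(t^{l_j}P_j,\ (t')^{l_j}P_j\big)
$$
is a nonzero homogeneous polynomial in $(t,t')$. It vanishes to at most finite order at $t'/t=1$. Thus, for some $p_0\ge1$ and small $\theta$,
$$\|L_{t,t'}^{-1}\|\le C|t-t'|^{-p_0}\qquad\text{for distinct }t,t'\in[1-\theta,1].$$

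We now use channel $s$ only. In $P_j$, replace the brackets by group commutators. Replace the letters by their flows for times $\pm|v_j|^{1/l_j}$, giving the first time the sign of $v_j$ and taking the others positive. By the Baker–Campbell–Hausdorff formula, the transition matrix is
$$
\exp\big(v_jz_s^{l_j}P_j+O(|v_j|^{1+1/l_j})\big).
$$

Concatenate these $2b$ controls, and put $l:=\max_jl_j$. The duration is $O(\|v\|^{1/l})$. The logarithms of the transition matrices at $t$ and $t'$ form the pair $L_{t,t'}v+R(v)$, where $R$ is continuous and $\|R(v)\|\le C\|v\|^{1+1/l}$.

Apply Brouwer's theorem with $y=(\log g,0)$ and $\varrho=\eta^{1/2}$. Its hypothesis holds if $C\eta^{1/(2l)}\le|t-t'|^{p_0}$. The lemma follows with $p=2lp_0$ and $C_*$ large. ∎

Put $k:=\lceil\kappa\rceil$, and let $\rho$ be an injection into the grid
$$\{1-\theta j/k\mid0\le j<k\}^r.$$
The **walls** of a member $\sigma$ are the hyperplanes $\{z_s=t'\}$, where $t'$ is a grid value other than $\rho_s(\sigma)$. Every other member lies on a wall of $\sigma$. By repeating walls, we may assume that there are $2^h\le2rk$ of them.

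**Lemma 7.** *Let $\eta_0,\dots,\eta_h>0$. Suppose that every element of $U(\eta_{j+1})$ is a product of $b'$ commutators of elements of $U(\eta_j)$. Suppose also that, for each wall of $\sigma$, every element of $U(\eta_0)$ can be realized at $\rho(\sigma)$ in time $T_0$ with transition matrix $I$ on that wall. Then every element of $U(\eta_h)$ can be realized at $\rho(\sigma)$ in time $(4b')^hT_0$, with transition matrix $I$ at all other members.*

*Proof.* We show by induction that every element of $U(\eta_j)$ can be realized in time $(4b')^jT_0$, with transition matrix $I$ on any $2^j$ given walls.

Split $2^{j+1}$ walls into two halves, and write the desired element as a product of $b'$ commutators. Realize the first entry of each commutator with transition matrix $I$ on the first half. Realize the second entry with transition matrix $I$ on the second half. Each commutator then equals $I$ on all the walls. It uses four controls from the previous level. ∎

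*Proof of the upper bound in item 2.* Take every $\eta_j$ equal to $\eta_*$. An element of $U(\eta_*)$ is a product of a bounded number of elements of $U(c_*\eta_*^2)$. Lemma 5 thus provides a constant $b'$.

An element of $U(\eta_*)$ is also a product of $O(k^p)$ elements of $U(\eta)$, where $\eta:=(\theta/(C_*k))^p$. Lemma 6 therefore gives $T_0=O(k^p)$.

By Lemma 7, one member can be moved in time $C(r\kappa)^C$ while all others return to their initial states. Doing this for the $M$ members in turn gives the bound. ∎

### 6.3 Amplifying the motions of all members

Assume now that $\mathfrak g$ has no compact simple quotient. We will give each member a very small motion, at negligible cost, and then enlarge all these motions together.

**Lemma 8.** *After decreasing $\theta$, there are $w_1,\dots,w_b\in\mathcal W$ and a basis $Y_1(t),\dots,Y_b(t)$ of $\mathfrak g$, continuous in $t\in[1-\theta,1]$, such that*
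$$
\|w_j(t)^{-\nu}\,Y_j(t)\,w_j(t)^\nu\|\le C2^{-\nu}\qquad\text{for all integers }\nu\ge0 .
$$

*Proof.* Let $\mathfrak n$ be the span of all $Y\in\mathfrak g$ with $[H,Y]=Y$ for some $H\in\mathfrak g$. It is invariant under conjugation by $\mathcal G$, so it is an ideal.

If $\mathfrak n\ne\mathfrak g$, then the perfect algebra $\mathfrak g/\mathfrak n$ has a simple quotient, which is noncompact by assumption. By Levi's theorem, this quotient lifts to a subalgebra of $\mathfrak g$. The lift contains $H$ and $Y\neq0$ with $[H,Y]=Y$. Then $Y\in\mathfrak n$ although its image in the quotient is nonzero, a contradiction.

Hence $\mathfrak g$ has a basis $Y_j$ with $[H_j,Y_j]=Y_j$ for suitable $H_j$. Choose $w_j\in\mathcal W$ with $w_j(1)=\exp H_j$. Then $Y_j$ is an eigenvector of $\operatorname{Ad}w_j(1)$ with eigenvalue $e$.

Take a small closed disc centered at $e$, contained in $\{|\zeta|>2\}$, that contains no other eigenvalue. For $t$ near 1, integrate over its boundary to define
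$$
Y_j(t):=\frac1{2\pi\mathrm i}\oint\big(\zeta-\operatorname{Ad}w_j(t)\big)^{-1}Y_j\,d\zeta .
$$
These vectors are real and continuous in $t$, and $Y_j(1)=Y_j$. They therefore form a basis for $t$ near 1. Applying $(\operatorname{Ad}w_j(t))^{-\nu}$ inserts the factor $\zeta^{-\nu}$ into the integral, which gives the estimate. ∎

*Proof of the upper bound in item 3.* Use the grid of Section 6.2 with this value of $\theta$. Apply Lemma 7 with
$$
\eta_0:=M^{-A},\qquad \eta_{j+1}:=c_*\eta_j^2,\qquad b':=b,\qquad T_0:=C_*\eta_0^{1/p}.
$$
Both $k$ and $(4b)^h$ are bounded by fixed powers of $M$. For a large constant $A$, Lemmas 5 and 6 therefore apply, and $M(4b)^hT_0\le1$. Treating the members in turn, we realize every element of $U(\eta_h)^M$ in time at most 1. Since $c_*\eta_h=(c_*\eta_0)^{2^h}$,
$$
\log(1/\eta_h)\le Crk\log M\le Cr^2\kappa\log\kappa .
$$

Choose an integer $\nu\le Cr^2\kappa\log\kappa$ for which the bound in Lemma 8 is at most $\eta_h$. For any $f:\Sigma\to[-1,1]$, and with $t=\rho_1(\sigma)$,
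$$
\exp\big(f(\sigma)Y_j(t)\big)=w_j(t)^\nu\,\exp\big(f(\sigma)\,w_j(t)^{-\nu}Y_j(t)w_j(t)^\nu\big)\,w_j(t)^{-\nu}.
$$
The middle factor lies in $U(\eta_h)$ for every $\sigma$, so it takes time at most 1. The outer factors are $\nu$ repetitions of fixed controls. The left-hand side is thus realized for all members together in time $O(\nu)$.

Finally, by the inverse function theorem and compactness, there is a fixed $\eta'>0$ with the following property. For every $t\in[1-\theta,1]$, each element of $U(\eta')$ equals $\prod_{j=1}^b\exp(f_jY_j(t))$ with $|f_j|\le1$. Every element of $U(\eta')^M$ is therefore realized in time $O(r^2\kappa\log\kappa)$. This completes the proof of Theorem 3.3. ∎

## 7. Conclusions

Under the gain bound (3), we determined the steering time of $M\ge2^r$ strongly connected formation systems with $N>n+1$, up to constants independent of $M$ and $r$. For the analytically embedded continuum ensembles of Theorem 3.2, we showed that the rate is set by the smoothness of the target and not by the number of parameters. On matrix Lie groups, the co-design question has an algebraic answer. Perfectness decides whether arbitrarily large ensembles can be steered with few inputs. Among perfect Lie algebras, the absence of a compact simple quotient decides whether logarithmically many inputs give polylogarithmic time.

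Some questions remain open. For fixed $r$, the bounds in Theorem 3.3 differ by a factor $M^{O(1/r)}$ in item 2 and by a factor $\log M$ in item 3. We have not estimated the input needed to track an entire path, which is the task considered in [1]. It would also be useful to know how the rates change when the agents must keep a minimum distance or the inputs have finite precision.
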